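# A Short Proof of the Covering Steiner Approximation on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The covering Steiner problem asks for a cheapest tree that contains a prescribed number of vertices from each of $m$ groups. When the underlying graph is a tree, Konjevod and Ravi gave a randomized $O(\log N\log m\log K)$-approximation, where $N$ is the largest group size and $K$ the largest requirement.

We give a short, self-contained proof of their theorem, in the stronger form $O(\log N\log m)$ due to Gupta and Srinivasan. The algorithm repeats a single step: solve a linear program, triple the solution, and round it. The analysis rests on an exact formula for the variance of the number of group vertices reached. It needs neither Janson's inequality nor any reduction of the depth of the tree.

## 1 Introduction

**1.1 Statement of the problem.** We are given an undirected graph $G=(V,E)$ on $n$ vertices with nonnegative edge costs, and $m$ subsets of $V$ called *groups*. Each group $g$ has an integer *requirement* $k_g$ with $1\le k_g\le |g|$, and its members are called *terminals*. A *covering Steiner tree* is a subtree of $G$ with at least $k_g$ terminals of every group $g$. Let $OPT$ be the least cost of such a tree, $N=\max_g|g|$ and $K=\max_g k_g$. Logarithms in asymptotic bounds are taken to be at least 1.

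The case $K=1$ is the group Steiner problem, for which Garg, Konjevod and Ravi [3] obtained the ratio $O(\log N\log m)$ on trees. Konjevod and Ravi [6] extended their method to arbitrary requirements, with ratio $O(\log N\log m\log K)$ on trees. This was improved to $O(\log N\log(mK))$ by Konjevod, Ravi and Srinivasan [7], and to $O(\log N\log m)$ by Gupta and Srinivasan [4]. Im, Nagarajan and van der Zwaan [5] strengthened the linear program with knapsack-cover inequalities. All of these analyses rely on Janson's inequality.

Recently, Belgi and Nutov [1] obtained the ratio $O(\log\min\{n,m\}\log m)$ on general graphs by way of submodular orienteering. Their bound does not imply the theorem of [6] when the groups are small.

**1.2 Results.** We prove that if $G$ is a tree, then a randomized polynomial-time algorithm finds, with probability at least $1/2$, a covering Steiner tree of cost $O(\log N\log m)\cdot OPT$ (Theorem 3.4). This contains the main theorem of [6] (their Theorem 3.5). The ratio is that of [4], and our contribution is the simpler proof. The only outside facts it uses are the polynomial solvability of linear programs and the inequalities of Markov, Jensen and Cauchy–Schwarz.

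**1.3 Overview and contributions.** We use the linear program of [7] and the random experiment of [3]. Two things shorten the argument.

First, we write the variance of the number of terminals reached as a sum with one term per edge. Each term is at most an increment of a logarithm, and the increments telescope. Cauchy–Schwarz then gives the probability bound we need. This replaces the discretization, pruning and contraction of the tree in [6], and the monotonicity lemma that justifies them. It also replaces the pair-sum theorem and Janson's inequality in [7, 4].

Second, every round is the same. The algorithm of [4] chooses in each iteration between threshold rounding and scaled randomized rounding, and accounts for the two kinds of iteration separately. We always round three times the fractional solution, truncated at 1. Each group then either has its requirement halved with certainty, or is finished outright with probability $\Omega(1/\log N)$. Groups can therefore be analyzed one at a time, by a single induction.

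The ingredients have precedents. A depth-free estimate essentially equivalent to our Lemma 3.2 is Theorem 3.2 of [7] (see its use in [5, Section 4.3]); we offer a short derivation, not a new estimate. The variance formula is the familiar expression of a second moment as the energy of a flow, from percolation on trees (Lyons [8]). Treating terminals of large and of small fractional value differently is the idea of [4]. Rothvoß [9] observed that an elementary argument can replace Janson's inequality when only one terminal has to be reached.

## 2 Linear programming formulation

Throughout Sections 2 and 3, $G$ is a tree.

**2.1 Assumptions.** As in [6], we may assume the following.

**(1)** We know a vertex $r$, the *root*, of an optimal tree $T^*$. Indeed, we can run the algorithm from every vertex and keep the cheapest feasible result.

**(2)** The groups are disjoint sets of leaves other than $r$. To arrange this, for each group $g$ and each $v\in g$, attach a new leaf to $v$ by an edge of cost 0, and let it replace $v$ in $g$. Add to $T^*$ the new leaves adjacent to it. This changes none of $N$, $m$, $K$ and $OPT$.

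For $u\ne r$, let $p(u)$ be the parent of $u$, and let $c_u$ be the cost of the edge joining them. Let $g_u$ be the set of terminals of $g$ in the subtree rooted at $u$. For a vector $x$ indexed by vertices, write $x(S)=\sum_{v\in S}x_v$.

**2.2 The relaxation.** Whenever the algorithm reaches a terminal of a group $g$, it removes that terminal from $g$ and lowers $k_g$ by one, stopping at zero. From now on, $g$ and $k_g$ denote these current values. The tree and its costs never change. Each round solves the following program.

$$
\begin{aligned}
\min\ &\sum_{u\ne r}c_ux_u\\
&x_r=1,\quad 0\le x_u\le x_{p(u)} &&\text{for all } u\ne r,\\
&x(g)=k_g &&\text{for all } g,\\
&x(g_u)\le k_g\,x_u &&\text{for all } g \text{ and } u.
\end{aligned}
\tag{2.1}
$$

**LEMMA 2.1.** *In every round, (2.1) has a solution of cost at most $OPT$.*

*Proof.* The updates preserve the property that $T^*$ contains at least $k_g$ terminals of each $g$. Delete terminal leaves from $T^*$ until exactly $k_g$ remain in each $g$, and let $x$ be the indicator vector of the remaining vertices. The first two lines of constraints clearly hold. For the third, if $x_u=1$ then $x(g_u)\le x(g)=k_g$, and if $x_u=0$ then $x(g_u)=0$. □

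## 3 The Iterative Rounding Algorithm

Put
$$q=\frac1{4+2\ln N},\qquad R=\lfloor\log_2K\rfloor+1+\left\lceil\frac{\ln 4m}{q}\right\rceil .$$
The algorithm performs the following round $R$ times, and returns the union of the trees $T$ that it produces.

1. Find an optimal solution $x$ of (2.1), and set $z_u=\min\{1,3x_u\}$ for every vertex $u$.
2. For each $u\ne r$ with $z_u>0$, independently keep the edge from $u$ to $p(u)$ with probability $z_u/z_{p(u)}$. Let $T$ be the component of $r$ formed by the kept edges.
3. Remove the terminals in $T$ from their groups, and lower the requirements accordingly.

**3.1 Basic rounding step.** Fix one round and its solution $x$. Vertices with $z_u=0$ are never reached, and we omit them from all sums. Multiplying probabilities along paths from the root gives
$$
\Pr[v\in T]=z_v,\qquad \Pr[v,w\in T]=\frac{z_vz_w}{z_a},
\tag{3.1}
$$
where $a$ is the lowest common ancestor of $v$ and $w$. The second formula also holds for $v=w$.

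Fix a group $g$ with $k=k_g\ge1$. Let $X$ be the number of its terminals in $T$, and let $\mu=\mathbf E[X]=z(g)$. Since $z\ge x$, we have $\mu\ge k\ge 1$.

**THEOREM 3.1.** *Either $X\ge k/2$ with probability 1, or $\Pr[X\ge k]\ge q$.*

The proof uses one estimate.

**LEMMA 3.2.** $\operatorname{Var}X\le k\mu\ln N$.

*Proof.* Write $u\preceq v$ if $u\neq r$ and $u$ lies on the path from $r$ to $v$, possibly with $u=v$. By (3.1) and $z_r=1$, the events $v\in T$ and $w\in T$ have covariance
$$
z_vz_w\left(\frac1{z_a}-1\right)=z_vz_w\sum_{u\preceq a}\left(\frac1{z_u}-\frac1{z_{p(u)}}\right).
$$
Now $u\preceq a$ exactly when both $v$ and $w$ lie in the subtree rooted at $u$. Summing over all ordered pairs $v,w\in g$ therefore gives
$$
\operatorname{Var}X=\sum_{u\ne r}\frac{z(g_u)^2}{z_u}\left(1-\frac{z_u}{z_{p(u)}}\right).
\tag{3.2}
$$
If $z_u=1$, then $z_{p(u)}=1$ and the term of $u$ vanishes. If $z_u<1$, the last constraint of (2.1) gives $z(g_u)\le 3x(g_u)\le 3kx_u=kz_u$. Using $1-s\le\ln(1/s)$ and telescoping along the path to each terminal, we obtain
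$$
\operatorname{Var}X\le k\sum_{u\ne r}z(g_u)\ln\frac{z_{p(u)}}{z_u}
=k\sum_{v\in g}z_v\sum_{u\preceq v}\ln\frac{z_{p(u)}}{z_u}
=k\sum_{v\in g}z_v\ln\frac1{z_v}.
$$
By Jensen's inequality with weights $z_v/\mu$, the last sum is at most $\mu\ln(N/\mu)\le\mu\ln N$. □

*Proof of Theorem 3.1.* Let $h$ be the number of terminals $v\in g$ with $z_v=1$. These are always reached, so if $h\ge k/2$ the first alternative holds.

Suppose $h<k/2$. The other terminals of $g$ have total $x$-value at least $k-h$, and each has $z_v=3x_v$. Hence $\mu\ge h+3(k-h)>2k$, and Lemma 3.2 gives $\mathbf E[X^2]\le\mu^2(1+\frac12\ln N)$. Outcomes with $X<k$ contribute at most $k<\mu/2$ to the mean, so by Cauchy–Schwarz,
$$
\frac{\mu^2}{4}\le \big(\mathbf E[X\,\mathbf 1_{X\ge k}]\big)^2\le \mathbf E[X^2]\,\Pr[X\ge k]\le\mu^2\left(1+\tfrac12\ln N\right)\Pr[X\ge k].
$$
Thus $\Pr[X\ge k]\ge q$. □

**3.2 Iteration.** A requirement can be halved only logarithmically many times. Every other round offers a chance of at least $q$ to finish the group.

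**LEMMA 3.3.** *Let $j,t\ge0$ be integers. From any state of the algorithm in which $k_g<2^j$, the probability that $k_g$ is still positive after $t$ further rounds is at most $(1-q)^{t-j}$.*

*Proof.* We use induction on $t$. The claim is trivial if $t=0$ or $k_g=0$, so let $t\ge1$ and $k_g\ge 1$. Then $j\ge1$. Apply Theorem 3.1 to the next round.

In the first alternative, the round leaves $k_g<2^{j-1}$, and induction gives the bound $(1-q)^{(t-1)-(j-1)}$. In the second, $k_g$ stays positive with probability at most $1-q$ and remains below $2^j$, so induction gives $(1-q)(1-q)^{(t-1)-j}$. Both bounds equal $(1-q)^{t-j}$. □

Take $j=\lfloor\log_2K\rfloor+1$ and $t=R$. A given group is unfinished at the end with probability at most $e^{-q(R-j)}\le 1/(4m)$. All the trees $T$ contain $r$, so their union is a tree. By the union bound, it is a covering Steiner tree with probability at least $3/4$.

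**3.3 Cost.** Whatever happened in earlier rounds, (3.1) and Lemma 2.1 show that the tree produced in a round has expected cost
$$\sum_{u\ne r}c_uz_u\le3\sum_{u\ne r}c_ux_u\le3\,OPT.$$
By Markov's inequality, the union costs more than $12R\cdot OPT$ with probability at most $1/4$. So with probability at least $1/2$ it is feasible and costs at most $12R\cdot OPT$.

Since $K\le N$, we have $R=O(\log N\log m)$. Each round solves one linear program of polynomial size. We have proved the following.

**THEOREM 3.4.** *For covering Steiner instances whose underlying graph is a tree, there is a randomized polynomial-time algorithm that returns, with probability at least $1/2$, a feasible tree of cost $O(\log N\log m)\cdot OPT$. In particular, this cost is $O(\log N\log m\log K)\cdot OPT$.*

## 4 Extensions

**4.1 General metrics.** The bounds of [6] for general graphs and for graphs excluding a fixed minor follow by the standard reduction to trees. We include it for completeness, although the ratio of [1] is better on general graphs. We use the following theorem of Fakcharoenphol, Rao and Talwar [2].

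**THEOREM 4.1.** *Given an $n$-point metric $(V,d)$, one can sample in polynomial time a weighted tree $H$ whose vertex set contains $V$, such that for all $u,v\in V$ we always have $d_H(u,v)\ge d(u,v)$, and $\mathbf E[d_H(u,v)]\le\alpha\, d(u,v)$, where $\alpha=O(\log n)$.*

**THEOREM 4.2.** *On any connected graph with nonnegative edge costs, a randomized polynomial-time algorithm returns, with probability at least $1-1/n$, a covering Steiner tree of cost $O(\log n\log N\log m)\cdot OPT$.*

*Proof.* Sample $H$ for the shortest-path metric of $G$. Vertices at distance zero are merged beforehand and reattached in $H$ by edges of cost 0. Replacing each edge of an optimal tree by the corresponding path in $H$ shows that the optimum in $H$ has expectation at most $\alpha\,OPT$. It is therefore at most $2\alpha\,OPT$ with probability at least $1/2$. Hence, with probability at least $1/4$, Theorem 3.4 yields a feasible subtree $S$ of $H$ of cost $O(\alpha\log N\log m)\cdot OPT$.

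List the vertices of $V$ in $S$ in depth-first order, and join consecutive ones by shortest paths in $G$. Since $d\le d_H$, these paths cost at most twice as much as $S$, and any spanning tree of their union is feasible. Repeat the whole procedure $O(\log n)$ times and keep the cheapest feasible result. □

## References

[1] A. Belgi and Z. Nutov. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.

[2] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69(3):485–497, 2004.

[3] N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms*, 37(1):66–84, 2000.

[4] A. Gupta and A. Srinivasan. An improved approximation ratio for the covering Steiner problem. *Theory of Computing*, 2(3):53–64, 2006.

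[5] S. Im, V. Nagarajan, and R. van der Zwaan. Minimum latency submodular cover. arXiv:1110.2207. Preliminary version in *Proceedings of ICALP*, 2012.

[6] G. Konjevod and R. Ravi. An approximation algorithm for the covering Steiner problem. In *Proceedings of the 11th Annual ACM-SIAM Symposium on Discrete Algorithms*, 2000.

[7] G. Konjevod, R. Ravi, and A. Srinivasan. Approximation algorithms for the covering Steiner problem. *Random Structures & Algorithms*, 20(3):465–482, 2002.

[8] R. Lyons. Random walks, capacity and percolation on trees. *Annals of Probability*, 20(4):2043–2088, 1992.

[9] T. Rothvoß. Directed Steiner tree and the Lasserre hierarchy. arXiv:1111.5473, 2011.
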